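\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mM{\mathcal M}\def\mF{\mathcal F}\def\mB{\mathcal B}\def\mD{\mathcal D}
\def\bK{\mathbb K}\def\bF{\mathbb F}\def\bZ{\mathbb Z}\def\eps{\varepsilon}
\DeclareMathOperator{\ex}{ex}\DeclareMathOperator{\forb}{forb}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Nm}{Nm}

\begin{document}
\title{Information exponents and Tur\'an exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov's combinatorial information, as extended by Ratsaby, assigns a value to the knowledge that an unknown binary function lies in a class with a given property. Suppose the property is given by finitely many forbidden traces. Which values occur, can their asymptotics be computed, and can two of them always be compared? We show that on $n$ points the value can be $n-(\beta+o(1))\log n$ for every sufficiently large $\beta$ that is the limit of a computable sequence of rationals, that it need not have this form at all, and that comparison is undecidable. The same construction answers these questions for Tur\'an numbers. Over finite families $\mF$ of uniform hypergraphs, the limits of $\log\ex(n,\mF)/\log n$ are exactly $0$ and the limit-computable reals $\beta\ge1$, and for some finite family the limit does not exist.
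\end{abstract}

\section{Introduction}

In Kolmogorov's combinatorial approach \cite{Kol}, learning that an element of a finite set $F$ lies in a subset $G$ is worth $\log|F|-\log|G|$ bits (logarithms are to base $2$). Ratsaby \cite{Rat} extended this to the situation in which $G$ is unknown and only a property of $G$ is revealed. The term $\log|G|$ is then averaged over all sets with the property. His aim was a common scale on which different kinds of side information for learning could be computed and compared. His examples are classes of binary functions on $[n]=\{1,\dots,n\}$ whose traces are restricted, chiefly by a bound on the VC-dimension.

A bound on the VC-dimension forbids one trace. The general form of this kind of side information is a finite list of forbidden traces, which is also the subject of the theory of forbidden configurations \cite{AK,AS}. By Sauer's lemma \cite{Sau}, any nonempty list leaves classes of polynomial size, so $O(\log n)$ bits of the target remain unknown. The value of the list is thus decided by the coefficient of $\log n$. Does this coefficient exist, and what can it be?

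For functions with exactly $r$ ones, this is a basic question on hypergraphs. Let $\ex(n,\mF)$ be the largest number of edges in an $r$-uniform hypergraph ($r$-graph) on $n$ vertices that contains no member of $\mF$ as a subhypergraph, not necessarily induced. Frankl \cite{Fra} showed that every rational $\beta\ge1$ is the exponent of $\ex(n,\mF)$ for a finite family $\mF$. Bukh and Conlon \cite{BC} obtained all rationals in $(1,2)$ with graphs; see also \cite{Fit}. The Ruzsa--Szemer\'edi theorem \cite{RS} and its descendants \cite{FG} give families for which $\ex(n,\mF)$ is not $\Theta(n^\beta)$ for any $\beta$, but there $\log\ex(n,\mF)/\log n$ still tends to an integer. Undecidability is known for dense problems, namely density inequalities \cite{HN} and Tur\'an densities \cite{LL}. Oscillating growth has been constructed for speeds of graph properties, using infinitely many forbidden graphs \cite{BBW}.

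We show that a finite list can prescribe the exponent as a function of $n$, and that the only restriction on large exponents is the obvious one coming from computability.

\section{Overview}

Section \ref{defs} defines the information exponent of a property. Section \ref{results} contains the main result, Theorem \ref{main}, and the resulting descriptions of information exponents and Tur\'an exponents, Theorems \ref{info} and \ref{turan}. These descriptions are in the spirit of the theorem of Hochman and Meyerovitch \cite{HM} on entropies of shifts of finite type. Section \ref{comparison} treats the comparison of two properties. The proofs are in Section \ref{technical}.

The obstacle is that a forbidden pattern never forces anything to be present. A class may drop every function that records an inconvenient step of a computation. Indeed it may keep only a fraction $n^{-o(1)}$ of its functions without changing its exponent. We overcome this in three steps.

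First, a large class that looks locally like a piece of a finite field determines an \emph{exact} finite field, each of whose elements is represented by boundedly many functions of the class. Local conditions then apply to all elements of the field. The device of passing to quotients of differences comes from sum-product theory \cite{BKT,Tao}. Here there is no ambient field to begin with, a difficulty met for groups by Gowers and Long \cite{GL}.

Second, we make the field reveal its size. An automorphism known on more than $\sqrt q$ elements of a field of order $q$ is known everywhere. Using one additive map, we recover in this way all powers of the Frobenius map, each from boundedly many functions. This pins down the degree of the field. That finite fields with an automorphism can encode arithmetic was shown by Zou \cite{Zou}, for their full first-order theory.

Third, an entire computation is stored in the coefficients of one field element. Its output fixes the dimension of a subspace, and through it the size of the class.

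\section{Finitely defined properties}\label{defs}

Let $F=\{0,1\}^{[n]}$, and identify a function with its set of ones. The trace of a class $G\subseteq F$ on $E\subseteq[n]$ is $\tr_G(E)=\{f_{|E}:f\in G\}$.

\begin{definition}
A property $\mM$ is \emph{finitely defined} if there is a finite list of classes on finite domains such that $G\models\mM$ exactly when no trace of $G$ contains a copy of a listed class. It has \emph{weight} $r$ if it allows only functions with at most $r$ ones. The largest size of a class $G\subseteq F$ with $G\models\mM$ is denoted by $\forb(n,\mM)$.
\end{definition}

\begin{definition}[\cite{Rat}]
Let $Z$ be the collection of nonempty classes $G\subseteq F$ with $G\models\mM$. The conditional entropy, information value and description complexity of $\mM$ are
\[
H(F|x_\mM)=\frac1{|Z|}\sum_{G\in Z}\log|G|,\qquad I(x_\mM:F)=n-H(F|x_\mM),\qquad \ell(x_\mM)=2^n-\log|Z|.
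\]
\end{definition}

\begin{definition}
The \emph{information exponent} of $\mM$ is $\lim H(F|x_\mM)/\log n$, and the \emph{Tur\'an exponent} of $\mF$ is $\lim\log\ex(n,\mF)/\log n$, when these limits exist. A real number is \emph{limit computable} if it is the limit of a computable sequence of rationals.
\end{definition}

Both ratios can be computed for each $n$ by exhaustive search, so both exponents are limit computable. The next lemma ties information to the extremal problem.

\begin{lemma}\label{typical}
If $\mM$ is finitely defined, has weight $r$, and $\forb(n,\mM)\ge2$, then $H(F|x_\mM)$ and $\log(2^n-\ell(x_\mM))$ both equal $\log\forb(n,\mM)+O(\log\log n)$.
\end{lemma}
\begin{proof}
Let $f=\forb(n,\mM)$. The property passes to subclasses, so $|Z|\ge2^f-1$. At most $n^{2rs}$ members of $Z$ have size at most $s$. Hence $|Z|\le n^{2rf}$, and at most $2^{f/2}$ members have size below $f/(4r\log n)$. Both claims follow.
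\end{proof}

\section{The possible exponents}\label{results}

\begin{theorem}\label{main}
There is an absolute constant $\beta_0$ such that for every non-integer $\beta>\beta_0$ there is a rational $\eps>0$ for which the following holds. Let $\psi:\mathbb N\to\mathbb Q\cap[\beta-\eps,\beta+\eps]$ be computable in polynomial time from its binary argument, with $|\psi(k+1)-\psi(k)|\le4\eps/k$. Put $r=\lceil\beta\rceil$. Then there are a finitely defined property $\mM$ of weight $r$ and a finite family $\mF$ of $r$-graphs such that
\[
\forb(n,\mM)=n^{\psi(\lceil\log n\rceil)+o(1)}\qquad\text{and}\qquad\ex(n,\mF)=n^{\psi(\lceil\log n\rceil)+o(1)}.
\]
In particular, $I(x_\mM:F)=n-(\psi(\lceil\log n\rceil)+o(1))\log n$.
\end{theorem}

\begin{theorem}\label{info}
A real $\beta>\beta_0$ is the information exponent of a finitely defined property if and only if it is limit computable. Some finitely defined property of bounded weight has no information exponent.
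\end{theorem}

For hypergraphs the restriction $\beta>\beta_0$ can be removed.

\begin{theorem}\label{turan}
A real $\beta$ is the Tur\'an exponent of a finite family of $r$-graphs, for some $r$, if and only if $\beta=0$, or $\beta\ge1$ and $\beta$ is limit computable. Moreover, there is a finite family $\mF$ with
\[
\liminf_{n\to\infty}\frac{\log\ex(n,\mF)}{\log n}<\limsup_{n\to\infty}\frac{\log\ex(n,\mF)}{\log n}.
\]
\end{theorem}

\begin{remark}
Thus $\sqrt2$ and $\pi$ are Tur\'an exponents of finite families. So is $1+\sum2^{-i}$, summed over the indices $i\ge1$ of the Turing machines that halt. No algorithm approximates the last number to a prescribed accuracy.
\end{remark}

\section{Comparison}\label{comparison}

Two properties need not be comparable in value, and there is no general method for comparing them.

\begin{theorem}\label{compare}
There are a rational $\beta$, an integer $r$ and a finitely defined property $\mM_0$ such that the following hold.
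\begin{enumerate}
\item[(i)] For some finitely defined $\mM$ and some $c>0$, the difference $I(x_\mM:F)-I(x_{\mM_0}:F)$ is above $c\log n$ for infinitely many $n$ and below $-c\log n$ for infinitely many $n$.
\item[(ii)] It is undecidable, given the list defining $\mM$, whether $I(x_\mM:F)<I(x_{\mM_0}:F)$ for all large $n$.
\item[(iii)] It is undecidable, given a finite family $\mF$ of $r$-graphs, whether $\ex(n,\mF)=O(n^\beta)$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

The value of side information given by forbidden traces admits no general asymptotic formula. The same is true of the order of magnitude of hypergraph Tur\'an numbers. Our constant $\beta_0$ is large and we have not tried to estimate it. We leave open which small information exponents occur, and whether oscillation is possible for graphs or for a single forbidden trace. For a single trace, the Anstee--Sali conjecture \cite{AS} predicts an integer exponent.

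\section{Technical results}\label{technical}

We use four known facts.
\begin{enumerate}
\item[(F1)] A bipartite graph with parts of size at most $s$ and no $K_{J,J!+1}$ has $O_J(s^{2-1/J})$ edges \cite{KST}.
\item[(F2)] Let $\Nm:\bF_{q^J}\to\bF_q$ be the norm. For distinct $u_1,\dots,u_J$ and any $c\in\bF_q$, at most $J!$ elements $v$ satisfy $\Nm(u_i+v)=c$ for all $i$ \cite{KRS}.
\item[(F3)] For every rational $\rho\in(1,2)$ there is a finite family $\mB$ of graphs, without isolated vertices, with $\ex(n,\mB)=\Theta(n^\rho)$ \cite{BC}.
\item[(F4)] If a bipartite graph on $X\times B$ has density at least $1/\lambda$, where $\lambda\ge2$, then there are $X'\subseteq X$ and $B'\subseteq B$ of relative size at least $\lambda^{-O(1)}$ such that each $x\in X'$ is joined to each $b\in B'$ by at least $\lambda^{-O(1)}|X||B|$ walks of length three \cite[Corollary 6.20]{TV}.
\end{enumerate}

\subsection{The models}

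Let $M$ be an absolute constant, fixed in Section \ref{mainproof}, and put $e_0=22+39M$. Choose $\beta_0$ so that for every integer $r>\beta_0$ the number $r-2$ is a sum of $24+42M$ distinct integers, each at least $3$.

Given $\beta$, let $r=\lceil\beta\rceil$ and take a large integer $J$. Put $\eps=J^{-2}$, choose a rational $\alpha\in[\beta+2\eps,\beta+3\eps]$, and set
\[
\rho=\alpha-r+2+e_0/J,\qquad\kappa=\alpha-r+1,\qquad g(u)=J\bigl(\alpha-\psi(\lceil Ju\rceil)\bigr).
\]
If $J$ is large in terms of $\beta$, then
\begin{equation}\label{param}
1<\rho\le2-1/J,\qquad0<\kappa<1,\qquad4\eps<\kappa^2/(6J),\qquad0<g\le1/100,
\end{equation}
and
\begin{equation}\label{slow}
|g(u)-g(u')|\le|\ln(u/u')|+o(1)\qquad(u,u'\to\infty).
\end{equation}
Fix $\mB$ as in (F3). We write $P=n^{1/J}$, so that $n^{\psi(\lceil\log n\rceil)}=n^\alpha P^{-g(\log P)}$.

We first record the computation of $g$ on a cycle. Consider a colouring $\chi:\bZ/m\to[L]$ and a residue $N\in\bZ/m$. A \emph{rule} is a condition on the colours of $j,\ j+1,\ j-N-1,\ j-N,\ j-N+1$ and on which of $j,\ j+1,\ j+1-N$ are zero. The pair $(\chi,N)$ is \emph{valid} if the rule holds at every $j$. Some of the colours are called \emph{marked}.

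\begin{lemma}\label{tableau}
There are $L$, a set of marked colours and a rule such that valid pairs exist for all large $m$, and every valid pair has $(g(m\log(m+1))+o(1))m$ marked positions.
\end{lemma}
\begin{proof}
For $N\ge N_0$, a Turing machine on a tape of $N$ cells can do the following in $N(\log N)^{O(1)}$ steps. It counts the cells, flags the first $\lfloor Ng(3N^3\lceil\log N\rceil)\rfloor$ of them, and then declares every cell finished. View it as a cellular automaton. On a second track run a clock, in which a signal bouncing between the ends advances a token two cells per round trip. With this clock we arrange that each cell is \emph{lit} at all times in $[N^2-1,N^2+4N]$, and only at times $N^2+O(N)$. If $N<N_0$, no cell is ever lit.

Let the colour of position $sN+i$ consist of the state of cell $i$ at time $s$, a first-row bit and a mark bit. The rule imposes the following.
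\begin{itemize}
\item $N\ne0$. The first-row bit turns on at $0$, turns off at $N$, and changes nowhere else.
\item The first row is the initial configuration, with its two ends indicated.
\item Every later position $j$ follows from $j-N-1$, $j-N$, $j-N+1$ by the automaton, and has the mark bit of $j-N$.
\item A finished cell is marked exactly when it is flagged, and position $-1$ is lit.
\end{itemize}
In a valid pair $m=N^3+O(N^2)$, and the marked positions are those in flagged columns. Their number is as claimed, by \eqref{slow}. The choice $N=\lfloor m^{1/3}\rfloor$ gives a valid pair.
\end{proof}

Let $p>\max(L,3)$ be a prime, $m=p-1$, and $\zeta$ a primitive root modulo $p$. A root $\theta$ of $X^m-\zeta$ satisfies $\theta^p=\zeta\theta$. It therefore generates a field $\bK$ of degree $m$ and order $q=p^m$. Let $\sigma$ be the Frobenius map of $\bK$. Its eigenvectors over $\bF_p$ are the \emph{monomials} $c\theta^j$ with $c\in\bF_p^*$.

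Choose $\gamma\in\bK$ whose norm to $\bF_p$ is $\zeta$, and let $S(y)=\gamma\sigma(y)$. Then $S^m=\zeta$, so the algebra $\bF_p[S]$ is a copy of $\bK$. Hence $\Phi(f(\theta))=f(S)(1)$, for polynomials $f$ over $\bF_p$, defines an $\bF_p$-linear bijection $\Phi$ of $\bK$. It satisfies
\begin{equation}\label{twist}
\Phi(c\theta^jy)=c\,S^j(1)\,\sigma^j(\Phi y).
\end{equation}
Take a valid pair $(\chi,N)$ and put
\[
\nu=\theta^N,\qquad\omega=\sum_{0\le j<m}\theta^j,\qquad\tau=\sum_{0\le j<m}\chi(j)\theta^j.
\]
A vector in $\bK^8$ is \emph{admissible} if it has the form
\[
(d_1,\dots,d_8)=(t,\ y,\ \sigma y,\ \Phi y,\ \theta,\ \nu,\ \omega,\ \tau),
\]
where $y\in\bK$ and $t$ lies in the $\bF_p$-span of the $\theta^j$ with $j$ unmarked.

We use $8+14M$ \emph{variables}. They are $d_1,\dots,d_8$ and $M$ separate copies of the list
\begin{equation}\label{list}
x,\quad a,\quad b,\qquad b+x,\quad b+a,\quad b+ax,\quad b+d_1x,\ \dots,\ b+d_8x.
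\end{equation}
An \emph{assignment} consists of an admissible vector, arbitrary values of $x,a,b$ in each copy, and the indicated values of the other eleven variables in each copy. The $2+3M$ variables $t,y,x,a,b$ are called \emph{free}. They determine the others.

A \emph{model} is the following $r$-graph. Each variable has three \emph{blocks} of vertices, each a copy of $\bF_{q^J}$. These blocks have fixed, distinct \emph{quotas}, each at least $3$, with sum $r-2$. One more block, of quota $2$, is the vertex set of an extremal $\mB$-free graph on $q^J$ vertices. An edge of the model consists of an edge of this graph together with the quota of vertices from every other block. The condition is that, for some assignment, the vertices chosen in each block of each variable have a sum whose norm is the value of that variable.

All choices of $p,\zeta,\gamma,\chi,N$ and the graph are allowed. By Lemma \ref{tableau} there are $q^{2+3M-g(\log q)+o(1)}$ assignments, and in most of them no variable is zero. In a block of quota $k$, each nonzero value arises from $\Theta(q^{Jk-1})$ sets, and zero from fewer. So a model has
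\begin{equation}\label{size}
v=\Theta(q^J)\text{ vertices}\qquad\text{and}\qquad q^{J\alpha-g(\log q)+o(1)}=v^{\psi(\lceil\log v\rceil)+o(1)}\text{ edges}.
\end{equation}

A \emph{chart} of a set of edges of an $r$-graph is an injection of their vertices into some model that sends these edges to edges. Our main task is to prove the following.

\begin{proposition}\label{upper}
There is $K$ such that every $r$-graph $H$ on $n$ vertices in which each set of at most $K$ edges has a chart has at most $n^{\psi(\lceil\log n\rceil)+o(1)}$ edges.
\end{proposition}

Fix such an $H$. At the cost of a constant factor, assume $H\subseteq V_1\times\dots\times V_r$ with disjoint parts $V_i$. The word \emph{bounded}, and the letter $C$, refer to constants that may depend on the parameters above but not on $n$, $H$ or $K$.

A statement is \emph{forced} if there is a bounded set of edges of $H$, its \emph{witness}, such that it holds in every chart of that set. Charts restrict to subsets, so a consequence of boundedly many forced statements is forced. We take $K$ larger than the size of every union of witnesses that is used. Then forced statements never contradict each other.

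\subsection{Recovering the blocks}

The \emph{type} of an edge in a chart is the map sending each position $i\in[r]$ to the block that receives its $i$th vertex. As the quotas are distinct, a type is determined by the partition of $[r]$ that it induces. A set of $r$-tuples is \emph{$(\pi,k)$-consistent} if any $k$ of them have a chart in which all have type $\pi$. Let $k_0$ be the largest number of edges in $K_{J,J!+1}$ or in a member of $\mB$, and put $\delta=\kappa/(2J)$.

\begin{lemma}\label{box}
Let $H'$ lie in a product of $r$ disjoint sets of size at most $s$. If $H'$ is $(\pi,k_0)$-consistent, then $|H'|\le Cs^\alpha$. If it is $(\pi,2k_0)$-consistent for two different types $\pi$, then $|H'|\le Cs^{\alpha-\delta}$.
\end{lemma}
\begin{proof}
The projection of $H'$ to the two positions of the graph block is $\mB$-free, so it has at most $Cs^\rho$ elements. Next choose the vertices of one block of each free variable. In a chart of type $\pi$, all tuples with these vertices have the same assignment. Consider their projection to one of the remaining $e_0$ blocks, of quota $k$. If all but two of its positions are fixed, (F2) shows that the resulting graph has no $K_{J,J!+1}$. By (F1) the projection has at most $Cs^{k-1/J}$ elements. Multiplying these bounds gives $Cs^\alpha$.

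Given two types $\pi\ne\pi'$, choose positions $i,j$ that share a block under $\pi'$ but not under $\pi$. Fixing the other $r-2$ vertices leaves a bipartite graph. Let $U,U'$ be its two sets of non-isolated vertices. Replace each such graph by all of $U\times U'$, and call the result $\widehat H$.

Each tuple of $\widehat H$ takes its $i$th vertex from one tuple of $H'$ and its $j$th vertex from another, and agrees with both in the remaining $r-2$ positions. Every variable has a block that avoids $i$ and $j$. So in a chart of type $\pi$ the two tuples have the same assignment, and the mixed tuple is also an edge of the model. Thus $\widehat H$ is $(\pi,k_0)$-consistent, and $|\widehat H|\le Cs^\alpha$.

By consistency for $\pi'$, each of the bipartite graphs is $\mB$-free or $K_{J,J!+1}$-free. Cutting its larger side into pieces of the size of the smaller shows that it has at most $C|U||U'|\min(|U|,|U'|)^{-1/J}$ edges. The graphs with both sides at least $s^{\kappa/2}$ therefore contribute at most $Cs^{-\delta}|\widehat H|$. The others contribute at most $s^{r-1+\kappa/2}=s^{\alpha-\kappa/2}$.
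\end{proof}

\begin{lemma}\label{types}
All but $Cn^{\alpha-\kappa\delta/3}$ edges of $H$ have a forced type.
\end{lemma}
\begin{proof}
Call a subset of $V_i$ \emph{linked} if any two of its vertices are forced to go to the same block. A \emph{box} is a product of linked sets, one in each position.

The edges in a box are $(\pi,2k_0)$-consistent for some $\pi$. Otherwise, collect an obstruction for each type, together with the witnesses linking their vertices. In a chart of this bounded set all the obstructions have one common type, which is a contradiction. The same argument shows that if only one type is consistent, then it is forced for every edge in the box.

Suppose each $V_i$ contains a family of disjoint linked sets of size $s=\lceil n^{1-\eta}\rceil$, and the resulting boxes cover all but $Cn^{\alpha-\kappa\delta/3}$ edges. This holds for $\eta=1$, with single vertices. We show that it then holds, with larger witnesses, for
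\[
\eta'=(1-\kappa)\eta+\kappa\delta/3,\qquad s'=\lceil n^{1-\eta'}\rceil.
\]
Take a maximal family of disjoint linked $s'$-sets in $V_i$. Choose one old linked set in each other position. The $i$th vertices of the edges through these $r-1$ sets form a linked set, because the quotas determine the block of the last vertex of an edge. So fewer than $s'$ of them lie outside the new family. By Lemma \ref{box}, the number of edges lost at position $i$ is at most
\[
(n/s)^{r-1}\lceil s'/s\rceil\,Cs^\alpha\le Cn^{\alpha-\eta'+(1-\kappa)\eta}=Cn^{\alpha-\kappa\delta/3}.
\]
Under this iteration $\eta$ decreases to $\delta/3$, so $\eta\le2\delta/3$ after boundedly many rounds. The boxes that are consistent for two types then contain at most $(n/s)^rCs^{\alpha-\delta}\le Cn^{\alpha-\delta+\eta}\le Cn^{\alpha-\delta/3}$ edges in all.
\end{proof}

By \eqref{param}, $\kappa\delta/3>4\eps$, so the exceptional edges are negligible. It remains to bound the set $H_\pi$ of edges with a given forced type $\pi$.

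\subsection{Recovering a field}

Add isolated vertices so that each part has size $n$, and fix one block for each variable. A \emph{symbol} for a variable is the tuple of vertices that some edge of $H_\pi$ has in the positions of that block. The \emph{measure} of a set of symbols is its density in the product of the corresponding parts. In a chart that gives its edge type $\pi$, a symbol has a value in $\bK$. By averaging, (F1) and (F2) give the following.
\begin{enumerate}
\item[$(*)$] A set of symbols for one variable with measure above $C/P$ has a bounded subset whose values are forced not to be all equal. In particular, a set of symbols whose values are pairwise forced to be equal has measure at most $C/P$.
\end{enumerate}

A \emph{datum} is the $8$-tuple of symbols for $d_1,\dots,d_8$ in an edge of $H_\pi$. Let $\mu$ be $P^6$ times the product measure on data. The symbols for $t$ and $y$ determine the values of the other six. So by $(*)$ the total mass of $\mu$ is at most $C$. Likewise, a set of data whose $t$-symbols, or whose $y$-symbols, are pairwise forced to be equal has mass at most $C/P$.

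For $j\le M$, let $w_j(d)$ be $P^{11}$ times the measure of the set of $14$-tuples of symbols for the $j$th copy of \eqref{list} that occur with the datum $d$. Again $w_j\le C$. Counting the remaining blocks as in Lemma \ref{box} gives
\begin{equation}\label{count}
|H_\pi|\le Cn^\alpha\sum_d\mu(d)\prod_{j=1}^Mw_j(d).
\end{equation}

Let $Q$ be a field. A \emph{local embedding} of some elements of $Q$ and some vectors in $Q^8$ is an injection of these elements, and of the entries of these vectors, into the field $\bK$ of a model. It must preserve $0$, $1$ and all sums and products that stay in its domain, and send the vectors to admissible vectors.

\begin{lemma}\label{field}
There are an absolute constant $c_1$ and a bounded $\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le P^{1/c_1}$, fix $j$, and let $\mD$ be a nonempty set of data with $w_j\ge1/\lambda$. Then there are a finite field $Q$ and a subset $\mD'\subseteq\mD$ with
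\[
\lambda^{-c_1}P\le|Q|\le\lambda^{c_1}P,\qquad\mu(\mD')\ge\lambda^{-c_1}\mu(\mD),
\]
and the symbols in $\mD'$ can be given values in $Q$ so that:
\begin{enumerate}
\item[(a)] symbols with the same value in $Q$ are forced to have equal values;
\item[(b)] any bounded set of elements of $Q$ and of value vectors of data in $\mD'$ has a local embedding.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u\lesssim v$ if $u\le\lambda^{O(1)}v$ with an absolute exponent. Taking $\lambda_0$ large absorbs the constants $C$. A \emph{term} is a polynomial expression in symbols, of length bounded by an absolute constant. Write $f\doteq f'$ if two terms are forced to have equal values. Inclusions between sets of terms are meant up to $\doteq$.

A set of symbols is \emph{large} if its measure is $\gtrsim1$. A set of terms is \emph{small} if it splits into $\lesssim P$ \emph{classes}, within each of which $f\doteq f'$. We often use the following packing principle. Given subsets of a probability space, each of measure at least $\eta$, a maximal disjoint subfamily has at most $1/\eta$ members, and every given subset meets one of them.

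\medskip\noindent\emph{Step 1: labels.}
Let $X,A,B$ be the product spaces containing the symbols for $x,a,b$ in copy $j$, and give $\mD$ the uniform distribution. For a quadruple $(d,x,a,b)$ and each of the other eleven variables in \eqref{list}, the symbols occurring with the quadruple have measure at most $C/P$. Call the quadruple \emph{good} if all eleven measures are at least $1/(\lambda^2P)$. The other quadruples contribute at most $C/\lambda^2$ to $w_j(d)$, so the good ones have measure $\gtrsim1$.

Apply packing to these sets of symbols. For each of the eleven expressions in \eqref{list}, the good quadruples receive $\lesssim P$ \emph{labels}, and the expression is forced to agree on quadruples with the same label.

\medskip\noindent\emph{Step 2: an approximate group.}
Keep only those $x$ through which the good quadruples have conditional measure $\gtrsim1$. Join $x$ to $b$ if they lie in a good quadruple, and give the pair the $(b+x)$-label of one such quadruple. Apply (F4) to get large sets $X',B'$. Along a walk $x,b_1,x_1,b$ we have
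\[
x+b=(x+b_1)-(x_1+b_1)+(x_1+b).
\]
For fixed $x,b$, a given triple of labels arises from a set of pairs $(b_1,x_1)$ of measure $\lesssim P^{-2}$, by $(*)$. So each pair in $X'\times B'$ yields $\gtrsim P^2$ of the $\lesssim P^3$ triples. By packing, $X'+B'$ is small.

Two standard lemmas of Ruzsa (see \cite{TV}) carry over to terms. Suppose $W$ is large and $U+W$ is small. By $(*)$, each translate $f+W$ with $f\in U$ meets $\gtrsim P$ classes. Packing these sets of classes gives
\begin{equation}\label{cover}
U\subseteq T+W-W\quad\text{for some }T\subseteq U\text{ with }|T|\lesssim1.
\end{equation}
Also, $f-f'=(f+w)-(f'+w)$ yields $\gtrsim P$ of the $\lesssim P^2$ pairs of classes as $w$ varies. Hence $U-U$ is small.

At least half of $X'\times B'$ lies in classes of measure $\gtrsim1/P$. Choose $b_0$ and a large set $Z\subseteq X'$ such that $z+b_0$ lies in such a class for every $z\in Z$. For $x_1\in X'$, $b_1\in B'$ and any $x+b$ in the class of $z+b_0$,
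\[
x_1+b_1+z+b_0\doteq(x_1+b)+(x+b_1).
\]
By $(*)$ the right side runs through $\gtrsim P$ pairs of classes. So $X'+Z+B'$ is small. By the previous paragraph, with $U=Z+Z$ and $W=B'$, the set $Z+Z-Z-Z$ is small.

Put $R=Z-Z$. By \eqref{cover}, $R-Z\subseteq T+R$ with $|T|\lesssim1$. Negating gives $R+Z\subseteq-T+R$, and therefore $R+R\subseteq T-T+R$. Call a set of terms \emph{covered} if it lies in $\lesssim1$ translates of $R$. Covered sets are small, and the sum or difference of two covered sets is covered.

\medskip\noindent\emph{Step 3: multipliers.}
Call a term $f$ a \emph{multiplier} if $fR$ is covered. A multiplier times a covered set is covered. So sums, differences and products of multipliers are multipliers. We use these closure properties only an absolute number of times in succession.

Keep the good quadruples with $x\in Z$. Their measure is $\gtrsim1$. Let $B_1$ be the set of $b$ through which they have conditional measure at least half the average, and keep those with $b\in B_1$. By $(*)$, each $b\in B_1$ occurs with $\gtrsim P$ labels of $b+x$. A shared label gives $b-b'\in R$, so packing shows that $B_1$ is covered.

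Now keep the pairs $(d,a)$ through which the remaining quadruples have conditional measure at least half the average. Let $\mD'$ be the set of data in these pairs. It is a $\gtrsim1$ fraction of $\mD$. Fix such a pair, and let $c$ be one of its symbols $a,d_1,\dots,d_8$. Some label of $b+cx$ is carried by a set of pairs $(x,b)$ of measure $\gtrsim1/P$. By $(*)$ the symbols $x$ in this set form a large set $Z'\subseteq Z$. The set $cZ'$ lies in a translate of $-B_1$, so it is covered. By \eqref{cover}, $R\subseteq T'+Z'-Z'$ with $|T'|\lesssim1$. Hence $c$ is a multiplier.

Finally fix $(d,x)$ through which the remaining quadruples have measure $\gtrsim1$, and take the most common label of $b+a$. The symbols $a$ occurring with this label form a large set $A_1$ inside a translate of $-B_1$. Thus $A_1$ is large, is covered, and consists of multipliers.

\medskip\noindent\emph{Step 4: the field.}
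For multipliers $f,h$, the set $fA_1+hA_1$ is covered and hence small. So there is a set $\Lambda\subseteq A_1^2$ of measure $\gtrsim1/P$ on which the terms $fa+ha'$ are pairwise forced to be equal.

Take $h=1$. If the second projection of $\Lambda$ has measure above $C/P$, then $f\ne0$ is forced, by $(*)$. Otherwise some $a'$ has a fibre of measure $\gtrsim1$. This exceeds $C/P$ when $c_1$ is large, and then $f=0$ is forced. So \emph{every multiplier is either forced to be zero or forced to be nonzero}, with a uniform bound on the witnesses.

Now let $h$ be any multiplier that is forced to be nonzero. The fibre of $\Lambda$ over each $a$ has measure at most $C/P$, so the first projection is large. It therefore contains $a_1,a_2$ that are not forced to be equal, and so are forced to be distinct. If $a_1',a_2'$ are partners of them in $\Lambda$, then
\begin{equation}\label{quot}
\frac fh=\frac{a_2'-a_1'}{a_1-a_2}\quad\text{is forced.}
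\end{equation}

Let $Q$ be the set of fractions $f/h$ with $f,h\in A_1-A_1$ and $h$ forced to be nonzero, where $f/h$ is identified with $f'/h'$ if $fh'\doteq f'h$. By the dichotomy, any two fractions are forced to be equal or forced to be distinct. By \eqref{quot}, sums, differences, products and quotients of fractions are again represented by such fractions, as are $0$ and $1$. Each instance of transitivity, of well-definedness, or of a field axiom involves boundedly many witnesses. It holds in a chart of their union, and hence in $Q$. So $Q$ is a finite field.

By \eqref{quot} with $h=1$, the symbols in $A_1$ and $\mD'$ have values in $Q$, and (a) holds. For (b), take edges containing the given data, with their type witnesses, and the witnesses of all relevant values, sums, products and inequalities. Any chart of these edges gives a local embedding.

It remains to bound $|Q|$. Let $a_1,\dots,a_4\in Q$ be the values of independent uniform elements of $A_1$. By $(*)$ each value has probability $\lesssim1/P$, so $|Q|\gtrsim P$. For each $\xi=f/h\in Q$, the element $\xi a_1+a_3$ takes $\lesssim P$ values. By Cauchy--Schwarz,
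\[
\frac{|Q|}P\lesssim\sum_{\xi\in Q}\Pr[\xi a_1+a_3=\xi a_2+a_4]\le1+|Q|\Pr[a_1=a_2]^2\lesssim1+\frac{|Q|}{P^2}.
\]
For large $c_1$ this gives $|Q|\lesssim P$.
\end{proof}

\subsection{Identifying the field}

\begin{lemma}\label{identify}
In Lemma \ref{field}, suppose that $y$ takes at least $|Q|^{0.9}$ values on $\mD'$. Then $|Q|=(m+1)^m$ for some $m$, and $t$ takes at most $|Q|^{1-g(\log|Q|)+o(1)}$ values on $\mD'$.
\end{lemma}
\begin{proof}
By local embedding, the last four entries are the same in all value vectors. Call them $\theta,\nu,\omega,\tau\in Q$. Similarly, the third and fourth entries are injective functions $y\mapsto y'$ and $y\mapsto y''$ on the set $Y$ of values of $y$.

\medskip\noindent\emph{Step 1: one automorphism.}
If $U\subseteq Q$ and $|U|^2>|Q|$, then every $\xi\in Q$ has the form $(u_1-u_2)/(u_3-u_4)$ with $u_i\in U$, since $(u,v)\mapsto u+\xi v$ is not injective on $U^2$. Apply this to $Y$ and define
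\[
\sigma\Bigl(\frac{y_1-y_2}{y_3-y_4}\Bigr)=\frac{y_1'-y_2'}{y_3'-y_4'}.
\]
A local embedding that includes the four vectors and the intermediate results turns this formula into the Frobenius map of a model. So $\sigma$ is well defined and preserves sums and products, because each instance can be checked in one local embedding. Thus $\sigma$ is an automorphism of $Q$. From now on local embeddings include enough elements and vectors to respect the boundedly many values of $\sigma$ under discussion.

Let $k$ be the fixed field of $\sigma$, and call $z\ne0$ a \emph{monomial} if $\sigma z/z\in k$. Local embeddings send monomials to monomials. They also show that $\theta$ and $\nu$ are monomials and that $\theta\notin k$.

\medskip\noindent\emph{Step 2: all its powers.}
Let $z$ be a monomial. For some $w\in Q$, at least $|Y|^2/|Q|>|Q|^{1/2}$ pairs $(u,v)\in Y^2$ satisfy $v=zu+w$. Using four such pairs at a time, define
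\[
\sigma_z\Bigl(\frac{u_1''-u_2''}{u_3''-u_4''}\Bigr)=\frac{v_1''-v_2''}{v_3''-v_4''}.
\]
Every element of $Q$ occurs as an argument. Suppose a local embedding includes $z$, $w$ and the vectors involved, and sends $z$ to $c\theta^j$. By \eqref{twist} and the additivity of $\Phi$, it turns this formula into the $j$th power of the Frobenius map. Checking one argument at a time, we conclude that $\sigma_z$ is well defined and that
\[
\sigma_{\theta z}=\sigma\circ\sigma_z,\qquad\sigma_z=\mathrm{id}\quad\text{if }z\in k.
\]
These are exact identities between maps on $Q$, so they may be iterated any number of times. This gives $\sigma_{\theta^j}=\sigma^j$ for all $j\ge0$.

Let $m$ be the multiplicative order of $\sigma\theta/\theta\in k$. Then $\theta^m\in k$, so $\sigma^m=\sigma_{\theta^m}=\mathrm{id}$. The elements $1,\theta,\dots,\theta^{m-1}$ are eigenvectors of $\sigma$ with distinct eigenvalues. Hence $[Q:k]=m$, these elements form a basis, and the monomials are their nonzero multiples over $k$.

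\medskip\noindent\emph{Step 3: the fixed field.}
Let $E(\xi)$ be the coefficient of $1$ in the expansion of $\xi$ in this basis. It is the unique $c\in k$ such that $\xi=c+\sigma u-u$ for some $u$. The same description holds in a model, so a local embedding that includes $u$ respects $E(\xi)$. For $c\in k^*$, the geometric series gives
\[
E\Bigl(\frac1{1-c\theta}\Bigr)=\frac1{1-c^m\theta^m}.
\]
In every model the left side is independent of $c\in\bF_p^*$. By local embedding it is independent of $c\in k^*$ in $Q$. So $c^m=1$ for all $c\in k^*$. As $k^*$ has an element of order $m$, we get $|k|=m+1$ and $|Q|=(m+1)^m$.

\medskip\noindent\emph{Step 4: the computation.}
In a model, a monomial $z=c\theta^j$ satisfies $E(\omega/z)\ne0$ and $E(\tau/z)=\chi(j)E(\omega/z)$. By local embedding, the integers $1,\dots,L$ are distinct in $Q$, and
\[
\chi(j)=E(\tau\theta^{-j})/E(\omega\theta^{-j})
\]
defines a colouring $\chi:\bZ/m\to[L]$. Define $N$ by $\nu\in k\theta^N$.

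The rule at $j$ concerns only $z=\theta^j$ and boundedly many products of $z$ with $\theta^{\pm1}$ and $\nu^{-1}$. An index is zero exactly when its monomial is fixed by $\sigma$. So a local embedding carries the rule at $j$ to the rule at some position of a model, where it holds. Hence $(\chi,N)$ is valid.

In the same way, $E(t\theta^{-j})=0$ for every value of $t$ and every marked $j$. So the values of $t$ lie in a $k$-subspace whose codimension is the number of marked positions. Lemma \ref{tableau} completes the proof.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Proposition \ref{upper} and Theorem \ref{main}}\label{mainproof}

We claim that there is an absolute integer $c_2\ge c_1$ such that, uniformly in $j$ and $\lambda\ge\lambda_0$, the set $\mD=\{d:w_j(d)\ge1/\lambda\}$ satisfies
\begin{equation}\label{tail}
\mu(\mD)\le\lambda^{c_2}P^{-g(\log P)+o(1)}.
\end{equation}
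Since $\mu(\mD)\le C$ and $g\le0.01$, we may assume that $\lambda^{c_2}\le P^{0.01}$ and $\mu(\mD)\ge P^{-0.01}$. Lemma \ref{field} then gives $P^{0.99}\le|Q|\le P^{1.01}$ and $\mu(\mD')\ge P^{-0.02}$.

Each value of $y$ accounts for mass at most $C/P$. So for large $n$, the variable $y$ takes at least $P^{0.98}/C\ge|Q|^{0.9}$ values. Each value of $t$ also accounts for mass at most $C/P$, so Lemma \ref{identify} gives
\[
\mu(\mD)\le\lambda^{c_1}\,\frac CP\,|Q|^{1-g(\log|Q|)+o(1)}.
\]
The ratio $|Q|/P$ lies between $\lambda^{-c_1}$ and $\lambda^{c_1}$. By \eqref{slow}, the right side is at most $\lambda^{O(c_1)}P^{-g(\log P)+o(1)}$, with an absolute implied constant. This proves \eqref{tail}.

The constants $c_1,c_2$ arise from a single copy of \eqref{list} and do not depend on $M$. We may therefore set $M=c_2+1$. In \eqref{count} use $\prod_jw_j\le\sum_jw_j^M$, and sum \eqref{tail} over $\lambda=2^i\lambda_0$, $i\ge0$. This gives
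\[
|H_\pi|\le Cn^\alpha P^{-g(\log P)+o(1)}\sum_\lambda\lambda^{c_2-M}=n^{\psi(\lceil\log n\rceil)+o(1)}.
\]
Together with Lemma \ref{types}, this proves Proposition \ref{upper}.

Let $\mF$ consist of the $r$-graphs with at most $K$ edges and no isolated vertices that have no chart. Let $\mM$ say that every trace on at most $rK+1$ points is contained in a copy of a trace of some model, to which isolated vertices may be added. Then $\mF$ is finite, and $\mM$ is finitely defined and has weight $r$.

If $G\models\mM$, the members of $G$ with exactly $r$ ones form an $\mF$-free $r$-graph. There are only $O(n^{r-1})$ other members, and $\beta-\eps>r-1$ for large $J$. So the proposition gives both upper bounds.

For the lower bounds, take a model with at most $n$ vertices and $p$ as large as possible, and add isolated vertices. The ratio of consecutive primes tends to $1$, so this model has $n^{1-o(1)}$ vertices. Now apply \eqref{size} and \eqref{slow}. The formula for the information value follows from Lemma \ref{typical}.\qed

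\subsubsection{Proof of Theorem \ref{info}}\label{interpolate}

Let $\beta>\beta_0$ be a non-integer, and let an algorithm print a sequence of rationals in $[\beta-\eps,\beta+\eps]$, at most one per step. Let $\psi(2^s)$ be the last term printed within $s$ steps, or the first term if none has yet been printed. Interpolate linearly between powers of $2$. Then $\psi$ satisfies the hypotheses of Theorem \ref{main}, and it has the same upper and lower limits as the sequence.

A sequence converging to $\beta$ gives information exponent $\beta$. A sequence alternating between two values gives a property with no information exponent, and also a family $\mF$ with no Tur\'an exponent. For an integer $\beta$, apply Lemma \ref{typical} to the property that every function has at most $\beta$ ones. The converse was noted in Section \ref{defs}.\qed

\subsubsection{Proof of Theorem \ref{turan}}

The second statement has just been proved. If $\ex(n,\mF)$ is unbounded, the sunflower lemma gives arbitrarily large $\mF$-free sunflowers, so $\ex(n,\mF)=\Omega(n)$. This proves necessity. The exponents $0$ and $1$ clearly occur.

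Let $\beta'>1$ be limit computable. Choose a rational $l/k<1$ slightly above $1-1/\beta'$ so that the number $\beta$ defined by
\[
1-\frac1{\beta'}=\frac lk\Bigl(1-\frac1\beta\Bigr)
\]
is a non-integer above $\beta_0$. It is limit computable, so we may take the models for a function $\psi$ tending to $\beta$.

From a model with $v$ vertices take an $r$-partite subhypergraph with $v^{\beta+o(1)}$ edges, and consider all $k$-tuples of its edges. We put equivalence relations of two kinds on these tuples.
\begin{itemize}
\item For $j\le k$ and $i\le r$, the \emph{basic} relation $(j,i)$ is agreement in the $i$th vertex of the $j$th edge.
\item For each $l$-set $I\subseteq[k]$ and each choice of $(i_j)_{j\in I}$, a \emph{compound} relation is agreement in all edges outside $I$ and in vertex $i_j$ of edge $j$ for each $j\in I$.
\end{itemize}
Number these relations $h=0,1,2,\dots$, and create $2^h$ new vertices for each class of relation $h$. Turn each $k$-tuple into the edge consisting of the vertices of all its classes. The resulting \emph{standard} hypergraph is $r'$-uniform for a fixed $r'$. It has $v^{k\beta+o(1)}$ edges and at most $v^{(k-l)\beta+l+o(1)}$ vertices. The ratio of these exponents is $\beta'$.

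Let $\mF'$ consist of the $r'$-graphs with at most $K+2r'+1$ edges and no isolated vertices that embed in no standard hypergraph. As before, $\ex(n,\mF')\ge n^{\beta'-o(1)}$.

Conversely, let $H$ be $\mF'$-free on $n$ vertices. Write $e\sim_he'$ if the binary digit of $2^h$ in $|e\cap e'|$ is $1$. Embeddings preserve the sizes of intersections. Hence these are equivalence relations, each compound relation is the appropriate intersection of basic ones, and the basic ones together separate edges.

Each relation has at most $n$ classes. Indeed, the intersection of all edges in a class is already the intersection of at most $r'+1$ of them. Suppose each of its vertices lay in an edge outside the class. Embed all these at most $2r'+1$ edges in a standard hypergraph. The vertices created for the image of the class lie in the intersection but in none of the outside edges, which is a contradiction. So each class has a vertex of its own.

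Let $W_{j,i}(e)$ be the class of $e$ under the basic relation $(j,i)$, and let $W_j=(W_{j,1},\dots,W_{j,r})$. The values of $W_j$ form an $r$-graph to which Proposition \ref{upper} applies. Choose $e\in H$ uniformly. For tuples $U,U'$ of these random variables, let $\iota(U|U')$ be minus the logarithm of the conditional probability of the observed value of $U$ given that of $U'$. This quantity obeys the chain rule. With probability $1-o(1)$, all the following inequalities hold up to an error $o(\log n)$:
\begin{enumerate}
\item[(a)] $\iota(U)\le\log n$ if $U$ defines a compound relation;
\item[(b)] $\iota(U|U',U'')\le\iota(U|U')$;
\item[(c)] $\iota(W_j|U')\le\beta\max_i\iota(W_{j,i}|U')$.
\end{enumerate}
The first two follow from Markov's inequality, since $2^{\iota(U)}$ has mean at most $n$ and $2^{\iota(U|U',U'')-\iota(U|U')}$ has mean at most $1$. For (c), fix a value of $U'$ and an integer $u=O(\log n)$. The edges for which the maximum is at most $u$ use at most $2^u$ values of each $W_{j,i}$. By the proposition they use at most $2^{\beta u+o(\log n)}$ values of $W_j$. Discard those values whose conditional probability is smaller than the reciprocal of this bound by a factor $\log^2n$. Summed over $u$, the probability discarded is $o(1)$.

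Fix an edge satisfying (a)--(c), and omit the error terms. We have
\[
T:=\log|H|=\sum_{j=1}^k\iota(W_j|W_1,\dots,W_{j-1}).
\]
Let $I$ index the $l$ smallest summands. By (b), $T':=\iota((W_j)_{j\notin I})\ge(1-l/k)T$. For each $j\in I$ in turn, choose $i_j$ by (c), conditioning on the $W_{j'}$ with $j'\notin I$ or $j'<j$. Applying (a), (b) and the chain rule to the resulting compound relation gives
\[
\log n\ge T'+\frac{T-T'}\beta\ge\frac T{\beta'}.
\]
Hence $|H|\le n^{\beta'+o(1)}$.\qed

\subsubsection{Proof of Theorem \ref{compare}}

Fix a rational non-integer $\beta>\beta_0$, put $r=\lceil\beta\rceil$, and let $\mM_0$ have information exponent $\beta$. A sequence alternating between $\beta-\eps$ and $\beta+\eps$ in Section \ref{interpolate} gives (i).

Given a Turing machine, let the $i$th term of a sequence be $\beta-\eps$ if the machine halts within $i$ steps, and $\beta+\eps$ otherwise. The function $\psi$, the rule and an enumeration of the models are obtained effectively from the machine. So is $K$, since it depends on the machine only through the number of colours $L$, and the local embeddings in Lemma \ref{identify} involve $O(L)$ elements.

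Define $\mM^{(s)}$ and $\mF^{(s)}$ as in Section \ref{mainproof}, using only the first $s$ models. Their lists are computable. They are at least as restrictive as $\mM$ and $\mF$, and they coincide with them for large $s$ because there are finitely many possible lists.

If the machine halts, then for every $s$ both $\forb(n,\mM^{(s)})$ and $\ex(n,\mF^{(s)})$ are at most $n^{\beta-\eps+o(1)}$. If it does not halt, then for some $s$ the information exponent of $\mM^{(s)}$ and the Tur\'an exponent of $\mF^{(s)}$ both equal $\beta+\eps$. An algorithm for (ii) or (iii), run for $s=1,2,\dots$, would therefore recognize the machines that do not halt. This is impossible.\qed

\end{document}
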